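\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=27mm]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\par\medskip\noindent\emph{#1}}
\newcommand{\eop}{\hfill$\square$\par}

\begin{document}
\title{Exact moment conditions for the strong consistency of M-estimates in linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} We determine the error distributions for which a convex M-estimate is strongly consistent on every design with maximal leverage $O(n^{-\delta})$, $0<\delta<1$. For a loss of order $q\in(1,2]$, under a standard local condition, the known moment of order $1/\delta$ of the score can be lowered to order $r$, where $1/r=1-(1-\delta)/\min\{2,q(1+\delta)\}$. With two or more regressors this moment is necessary and sufficient, except when $q(1+\delta)=2$, where an integral test takes its place. We also find the exact condition under which the Lai--Robbins--Wei theorem, which has no leverage assumption, holds for M-estimates.

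\smallskip\noindent\textbf{Keywords} linear model, M-estimate, strong consistency, maximal inequality

\smallskip\noindent\textbf{MR(2010) Subject Classification} 62F12, 62J05, 60F15
\bigskip

Suppose that the observations follow the linear model
\begin{equation}
Y_i=x_i'\beta_0+e_i,\qquad i=1,2,\ldots,
\end{equation}
in which the $x_i\in\R^p$ are non-random and $e,e_1,e_2,\ldots$ are independent and identically distributed. Fix a convex function $\rho$ that is not monotone, and a function $\psi$ lying between its left and right derivatives. An M-estimate $\hat\beta_n$ is any minimizer of
\begin{equation}
\sum_{i=1}^n\rho(Y_i-x_i'\beta).
\end{equation}
Put $S_n=\sum_{i\le n}x_ix_i'$, $d_n=\max_{i\le n}x_i'S_n^{-1}x_i$ and $G(u)=\E\psi(e+u)$. By a design we mean a sequence $\{x_i\}$ for which $S_n$ is eventually nonsingular.

How many moments of $\psi(e)$ does strong consistency require, for a given rate of decay of $d_n$? Following work of Chen and Zhao (1995), the sufficient condition below was obtained by Zhao (2002) for $\delta<1$ and by Wang and Hu (2015) for $\delta=1$.

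\head{Theorem A.} Let $0<\delta\le1$. Suppose that, for some $\Delta,C_1>0$, the increments $\psi(u+\Delta)-\psi(u)$ are bounded, $G(0)=0$, and $|G(u)|\ge C_1|u|$ for $|u|<\Delta$. If $d_n=O(n^{-\delta})$ and $\E|\psi(e)|^{1/\delta}<\infty$, then $\hat\beta_n\to\beta_0$ a.s.
\medskip

The exponent $1/\delta$ is unbounded as $\delta\to0$. Much less is needed for least squares, where the estimate is linear in the errors. Lai, Robbins and Wei (1979) showed that a finite variance and $S_n^{-1}\to0$ suffice, and Jin and Chen (1999) treated moments of order below two. Our aim is to find the exact conditions for nonlinear estimates.

We make two assumptions. The first is that there is a nondecreasing function $\gamma$ on $[0,\infty)$, with $\gamma(u)=u$ on $[0,1]$ and $\gamma(u)/u$ nonincreasing, such that
\begin{equation}\label{growth}
\psi(u+h)-\psi(u)\le C_0\gamma(h)\quad(u\in\R,\ h\ge1),\qquad
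\liminf_{|u|\to\infty}\frac{|\psi(u)|}{\gamma(|u|)}>0 .
\end{equation}
We say that $\rho$ has \emph{order} $q\in[1,2]$ if this holds with $\gamma(u)=u^{q-1}$ for $u\ge1$. The $\mathscr L^q$ loss $|u|^q$ has order $q$, and the expectile losses have order 2. Every loss with bounded $\psi$, such as the Huber and quantile losses, has order 1. The second assumption is that, for positive constants $C_1,C_2,\Delta$,
\begin{equation}\label{local}
\E\psi(e)=0,\qquad C_1|u|\le|G(u)|\le C_2|u|\quad\text{for }|u|<\Delta .
\end{equation}
The two inequalities follow from the usual condition $0<G'(0)<\infty$. For $\rho(u)=|u|^q$, $1<q\le2$, they hold whenever $\E\psi(e)=0$ and $e$ has a bounded density near zero.

\head{Theorem 1.} Let $p\ge2$ and $0<\delta<1$. Suppose that $\rho$ has order $q\in(1,2]$ and that (\ref{local}) holds. Define $r$ by
\begin{equation}
\frac1r=1-\frac{1-\delta}{\min\{2,\ q(1+\delta)\}} .
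\end{equation}
Then $\hat\beta_n\to\beta_0$ a.s.\ for every design with $d_n=O(n^{-\delta})$ if and only if
\begin{align}
\E|\psi(e)|^r&<\infty &&\text{when } q(1+\delta)\ne2,\label{mom}\\
\int_1^\infty\sup_{y\ge t}\big\{y^qP(|\psi(e)|>y)\big\}\,\frac{dt}{t}&<\infty &&\text{when } q(1+\delta)=2.\label{crit}
\end{align}

The same method gives a complete answer when nothing is assumed about $d_n$.

\head{Theorem 2.} Let $p\ge2$ and suppose that (\ref{growth}) and (\ref{local}) hold. The following are equivalent.
\begin{itemize}
\item[(i)] $\hat\beta_n\to\beta_0$ a.s.\ for every design with $S_n^{-1}\to0$.
\item[(ii)] $\E\psi(e)^2<\infty$ and $\sup_{t>0}tP(\rho(e)>t)<\infty$.
\item[(iii)] There is a constant $C$ such that, for every design, every $N$ with $S_N>0$ and every $t>0$,
\[
P\Big(\sup_{n\ge N}\|S_N^{1/2}(\hat\beta_n-\beta_0)\|>t\Big)\le\frac{C}{t\gamma(t)} .
\]
\end{itemize}

\pf{Proof.} Both theorems are proved in the Appendix. They hold for any choice of minimizers, and the conditions on the errors remain sufficient when $p=1$.

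\pf{Remark 1.} We always have $r<1/\delta$, and $r$ tends to the finite limit $q/(q-1)$ as $\delta\to0$. For $q=3/2$ and $\delta=1/4$, Theorem A asks for four moments, whereas the exact order is $5/3$. Theorem 1 assumes two things that Theorem A does not: the order of $\rho$ and the upper bound in (\ref{local}).

If $q(1+\delta)>2$, then $r=2/(1+\delta)$, which is the exponent of the linear theory; we claim no novelty for least squares itself. If $q(1+\delta)<2$, then $r$ is strictly larger. In that range an outlier can move the fit so far in a well determined direction that a poorly determined coefficient is carried along. On the boundary $r=q$. There (\ref{crit}) follows from $\E|\psi(e)|^q\log^+|\psi(e)|<\infty$, but not from $\E|\psi(e)|^q<\infty$.

\pf{Remark 2.} For least absolute deviations, regression quantiles and Huber's estimate, (ii) reads $P(|e|>t)=O(1/t)$. So these estimates are strongly consistent under $S_n^{-1}\to0$ alone exactly when the tails are no heavier than Cauchy tails. For $\mathscr L^q$ regression with $1<q<2$, (ii) reads $P(|e|>t)=O(t^{-q})$.

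\pf{Remark 3.} Statement (iii) is an inequality of H\'ajek--R\'enyi type. See Ferger (2023) for related inequalities with a real parameter and identically distributed observations. It also extends the rate of Lai, Robbins and Wei. Suppose that (ii) holds, $\rho$ has order $q\in[1,2]$, $a\neq0$ and $V_n=a'S_n^{-1}a\to0$. Then, whether or not $S_n^{-1}\to0$,
\[
a'(\hat\beta_n-\beta_0)=o\big(V_n^{1/2}|\log V_n|^{1/q+\varepsilon}\big)\quad\text{a.s., for every }\varepsilon>0 .
\]
To see this, apply (iii) at the first $N$ with $V_N\le2^{-k}$, take $t=k^{1/q+\varepsilon/2}$, and use the Borel--Cantelli lemma together with $|a'b|\le V_N^{1/2}\|S_N^{1/2}b\|$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We first fix notation and give six lemmas. Lemmas 1 and 2 are known inequalities. Lemma 3 is the main step. For every $n$ it provides a basis of $\R^p$ adapted to the design, in such a way that few basis vectors are needed in total. Lemma 4 confines the estimate to the box spanned by this basis. Lemmas 5 and 6 serve for the necessity parts.

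Conditions (\ref{growth}) and (\ref{local}) are assumed throughout. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that the ratio lies between two such constants. Write $\xi=\psi(e)$, $\xi_i=\psi(e_i)$ and
\[
\Psi_i(u)=\psi(e_i+u)-\xi_i-G(u),\qquad
D_n(\beta)=\sum_{i\le n}\{\rho(e_i+x_i'\beta)-\rho(e_i)\}.
\]
Thus $\beta_0-\hat\beta_n$ minimizes $D_n$. Extend $\gamma$ to an even function and put
\[
\phi(u)=2\int_0^{|u|}\gamma(t)\,dt,\qquad g=\sqrt\phi,\qquad Q_n(\beta)=\sum_{i\le n}\phi(x_i'\beta).
\]
The function $\phi$ is convex and continuously differentiable, equals $u^2$ on $[-1,1]$, and satisfies
\begin{equation}\label{scale}
|u|\gamma(u)\le\phi(u)\le2|u|\gamma(u),\qquad
\lambda^2\phi(u)\le\phi(\lambda u)\le\lambda\phi(u)\quad(0\le\lambda\le1).
\end{equation}
The functions $\gamma$, $g$ and $\sqrt{Q_n}$ are subadditive. Since $\phi(u)\ge u^2\phi(z)/z^2$ for $z\ge|u|$, and $(x_i'\beta)^2\le d_n\beta'S_n\beta$,
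\begin{equation}\label{lev}
\phi(\|S_n^{1/2}\beta\|)\le Q_n(\beta),\qquad \max_{i\le n}\phi(x_i'\beta)\le d_nQ_n(\beta).
\end{equation}

By (\ref{growth}), $1+|\psi|\asymp1+\gamma$ and $1+|\rho|\asymp1+\phi$. Also $|G|\asymp\gamma$ on all of $\R$. The upper bound follows from (\ref{growth}) and (\ref{local}). The lower bound follows from (\ref{local}) and the monotonicity of $G$ on any set where $\gamma$ is bounded. If $\gamma$ is unbounded, use $G(u)\ge P(|e|\le a)\{\psi(u-a)-\psi(a)\}$ for $u>0$, with $a$ fixed and large, and its analogue for $u<0$.

The two theorems use different choices of $(\kappa,\chi,\tau,\theta)$:
\begin{align*}
\text{(I)}\quad&\kappa(a,u)=\min\{|a|\gamma(u),|u|\gamma(a)\},&&\chi(H)=\gamma(\tau H)/\tau,&&\tau>0,\ \theta=q-1;\\
\text{(II)}\quad&\kappa(a,u)=g(a)g(u),&&\chi(H)=H,&&\tau=0,\ \theta=1/2 .
\end{align*}
In case (I), $\rho$ has order $q>1$. In both cases $\kappa$ is symmetric, nondecreasing in $|a|$ and subadditive in $a$. Moreover $\kappa(a,u)\le g(a)g(u)$, and $\kappa(a,u)\ge|a|\gamma(u)$ if $|a|\le|u|$. For $0\le\lambda\le1$,
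\[
\kappa(a,\lambda u)\le\lambda^\theta\kappa(a,u),\qquad \lambda\chi(H)\le\chi(\lambda H)\le\lambda^\theta\chi(H).
\]
Finally,
\begin{equation}\label{young}
\frac{\kappa(a,u)}{K}\le\frac{\phi(u)}{H}+\chi(H)\Big\{\tau^2+\frac{\phi(a)}{K\chi(K)}\Big\},\qquad H\ge K>0.
\end{equation}
In case (II) this follows from $xy\le x^2+y^2$. In case (I) put $f=|a|/K$. Distinguishing whether or not $|u|\ge Hf$, we get $f\gamma(u)\le\phi(u)/H+f\gamma(Hf)$. If $f\le\tau$, the last term is at most $\tau^2\chi(H)$. If $f>\tau$, then $\gamma(Hf)/\gamma(H\tau)$ is nonincreasing in $H$, because $\gamma(u)=\min\{u,u^{q-1}\}$ for $u\ge0$. The last term is then at most $\chi(H)f\gamma(a)/\chi(K)$, which proves (\ref{young}). We write $\kappa_n(v,b)=\sum_{i\le n}\kappa(x_i'v,x_i'b)$.

\head{Lemma 1} (cf.\ Bennett, 1962). Let $X_1,\ldots,X_n$ be independent, with $0\le X_i\le y$ and $\sum\E X_i^2\le B$. Then, for $x>0$,
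\[
P\Big(\sum(X_i-\E X_i)\ge x\Big)\le\Big(\frac{3B}{xy}\Big)^{x/y}.
\]

\head{Lemma 2} (cf.\ Pollard, 1990, Sections 4 and 7). Let $h(e,u)$ be measurable and nondecreasing in $u$, with $|h|\le b$. For any constants $w_i$,
\[
\E\max_{n\le N}\sup_{\beta\in\R^p}\Big|\sum_{i\le n}w_i\{h(e_i,x_i'\beta)-\E h(e_i,x_i'\beta)\}\Big|^2\le C(p)\,b^2\sum_{i\le N}w_i^2 .
\]

This is Pollard's maximal inequality for independent processes of bounded pseudodimension. It applies because each set $\{\beta:w_ih(e_i,x_i'\beta)>t_i\}$ is a half-space, the empty set or $\R^p$. As $n$ and $\beta$ vary, $k$ given summands therefore show only $O(k^{p+1})$ patterns of exceedance of given thresholds.
\medskip

A \emph{node} $\nu$ consists of an interval $I_\nu$ of integers, a vector $v_\nu\in\R^p$ and a level $K_\nu>0$.

\head{Lemma 3.} Let $N\le N'$, $S_N>0$ and $K>0$. There is a finite family of nodes with $I_\nu\subset[N,N']$, $K_\nu\ge K$, $Q_N(v_\nu)\le CK$ and
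\begin{equation}\label{cost}
\sum_\nu\frac1{\chi(K_\nu)}\le C\Big\{\frac1{\chi(K)}+\tau^2(N'-N)\Big\},
\end{equation}
which has the following property. Each $n\in[N,N']$ lies in $I_\nu$ for exactly $p$ nodes, and these can be numbered so that $K_1\le\cdots\le K_p$ and
\begin{itemize}
\item[(a)] $Q_n(v_k)\le K_k$ for all $k$;
\item[(b)] $\kappa_n(v_k,v_l)\le CK_k$ for $k<l$;
\item[(c)] $Q_n(\sum_la_lv_l)\ge c|a_k|^{2^p}K_k$ for all $k$, whenever $\max_l|a_l|\le1$.
\end{itemize}
The constants depend only on $p$ and $\theta$.

\pf{Proof.} We prove a stronger statement by induction on dimension. Let $V$ be a subspace of dimension $d$. Let $\mu_n\ge0$ be numbers, and write $\mu(T,n]=\sum_{T<i\le n}\mu_i$. Let $\Lambda_n:V\to[0,\infty)$, $N\le n\le N'$, satisfy
\begin{itemize}
\item[(L1)] $\Lambda_n(\lambda b)\le\lambda^\theta\Lambda_n(b)$ for $0\le\lambda\le1$;
\item[(L2)] $\Lambda_n(b)\le1$ if $Q_n(b)\le K$;
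\item[(L3)] $\Lambda_n(b)-\Lambda_{n-1}(b)\le\phi(x_n'b)/H+\mu_n\chi(H)$ for $n>N$ and all $H\ge K$.
\end{itemize}
We claim that the lemma holds with $d$ in place of $p$ and $v_\nu\in V$, after two changes. The bound $Q_N(v_\nu)\le CK$ is replaced by $\Lambda_n(v_\nu)\le C$ for $n\in I_\nu$, and $\mu(N,N']$ is added inside the braces in (\ref{cost}). The lemma is the case $V=\R^p$, $\Lambda_n=Q_N/K$, $\mu_n=0$. For $d=0$ take the empty family. Now let $d\ge1$.

\emph{Step 1: dividing time into periods.} Call $H\ge K$ admissible at time $T$ if $Q_T(b)\le H$ implies $\Lambda_T(b)\le1$ for $b\in V$. By (L2), $K$ is always admissible. If $H$ is admissible at $T$, $K\le H'\le H$, $n\ge T$ and $\mu(T,n]\chi(H')\le1$, then summing (L3) gives
\begin{equation}\label{three}
Q_n(b)\le H'\ \Longrightarrow\ \Lambda_n(b)\le3 .
\end{equation}

Put $R=2\cdot4^{1/\theta}$ and start from $(T,H)=(N,K)$. Given $H$ admissible at $T$, let $T^+$ be the first $n\in(T,N']$ at which at least one of the following holds:
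\begin{itemize}
\item[(S1)] $32\mu(T,n]\chi(H)>1$;
\item[(S2)] every $b\in V$ with $Q_n(b)\le RH$ has $Q_T(b)\le H$.
\end{itemize}
The current period is $[T,T^+-1]$, and its level is $H$. If there is no such $n$, the period is $[T,N']$ and we stop. Otherwise put $\mu=\mu(T,T^+]$ and choose a level $H^+$ admissible at $T^+$ as follows.

Suppose that (S1) holds at $T^+$. If $32\mu\chi(K)\ge1$, take $H^+=K$. If not, choose $H'\in(K,H)$ with $32\mu\chi(H')=1$ and take $H^+=\max\{K,3^{-2/\theta}H'\}$. This level is admissible by (\ref{scale}), (\ref{three}) and (L1). In either case $1/\chi(H^+)\le C\mu$.

Suppose that only (S2) holds at $T^+$, and take $H^+=2H$. If $Q_{T^+}(b)\le2H$, then $Q_{T^+}(2^{1/\theta}b)\le RH$. Hence $\Lambda_T(2^{1/\theta}b)\le1$ and $\Lambda_T(b)\le1/2$. By (L3) at level $8H$,
\[
\Lambda_{T^+}(b)\le\tfrac12+\tfrac14+8\mu\chi(H)\le1,
\]
so $H^+$ is admissible.

In all cases $1/\chi(H^+)\le2^{-\theta}/\chi(H)+C\mu$. We continue from $(T^+,H^+)$. Summing over the periods gives
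\begin{equation}\label{periods}
\sum_{\text{periods}}\frac1{\chi(H)}\le C\Big\{\frac1{\chi(K)}+\mu(N,N']\Big\}.
\end{equation}

\emph{Step 2: removing one direction in each period.} Let $I=[T,T']$ be a period with level $H$. Then (S2) fails at $n=T'$; if $T'=T$, this is because $R>1$. Dividing a vector that violates (S2) by $R$, we obtain $v\in V$ with
\[
Q_{T'}(v)\le H,\qquad Q_T(v)\ge H/R^2 .
\]
Let $U=\{b\in V:b'\nabla Q_T(v)=0\}$. It has dimension $d-1$, because $v'\nabla Q_T(v)>0$. By convexity, $Q_T(v+b)\ge Q_T(v)$ for $b\in U$. So (\ref{scale}) gives
\begin{equation}\label{sep}
Q_T(av+b)\ge a^2H/R^2,\qquad |a|\le1,\ b\in U.
\end{equation}
For $n\in I$ and $b\in U$ define
\[
\tilde\Lambda_n(b)=\frac14\Big\{\Lambda_n(b)+\frac{\kappa_n(v,b)}H\Big\},\qquad
\tilde\mu_n=\mu_n+\tau^2+\frac{\phi(x_n'v)}{H\chi(H)} .
\]
These satisfy (L1)--(L3) on $U$ and $I$, with $H$ in place of $K$. Indeed, (L1) is clear, (L2) follows from (\ref{three}) and $\kappa_n(v,b)^2\le Q_n(v)Q_n(b)$, and (L3) follows from (\ref{young}). The induction hypothesis gives nodes with levels at least $H$ and
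\[
\sum_\nu1/\chi(K_\nu)\le C\{1/\chi(H)+\mu(T,T']+\tau^2(T'-T)\}.
\]
Add the node $(I,v,H)$, number it first, and take the union over all periods. The required form of (\ref{cost}) follows from (\ref{periods}).

Let $n\in I$. Property (a) is clear, and $\Lambda_n(v)\le3$ by (\ref{three}). For $l>1$, the bound $\tilde\Lambda_n(v_l)\le C$ gives both $\Lambda_n(v_l)\le C$ and (b) with $k=1$. The other cases of (b) hold by induction. For (c), put $b=\sum_{l>1}a_lv_l$ and $Z=Q_n(a_1v+b)$. By (\ref{sep}), $Z\ge ca_1^2H$, which settles $k=1$. For $k>1$,
\[
c|a_k|^{2^{d-1}}K_k\le Q_n(b)\le2Z+2|a_1|H\le2Z+C\sqrt{ZK_k}.
\]
Hence $Z\ge c|a_k|^{2^d}K_k$. \eop
\medskip

For the nodes of Lemma 3, put $w_{\nu i}=x_i'v_\nu$ for $i\le\max I_\nu$. Given $M\ge2$, call $i$ \emph{small} for $\nu$ if $|w_{\nu i}|\le M$, and \emph{large} otherwise. By (a),
\begin{equation}\label{energy}
\sum_i\phi(w_{\nu i})\le K_\nu,\qquad \sum_{i\text{ small}}w_{\nu i}^2\le M^2K_\nu .
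\end{equation}

\head{Lemma 4.} Suppose that, for some $s\in(1,2]$,
\begin{equation}\label{smom}
\E\kappa(w,1+|e|)^s\le C\phi(w)\qquad\text{for }|w|\ge1 .
\end{equation}
Then there are positive constants $\eta,M,C$, independent of the design and of $N,N',K,\tau$, such that
\[
P\Big(\max_{N\le n\le N'}Q_N(\hat\beta_n-\beta_0)>CK\Big)\le P(A)+P(A')+C\sum_\nu K_\nu^{-1},
\]
where
\begin{align*}
A&=\Big\{\max_{n\in I_\nu}\Big|\sum_{i\le n,\ i\text{ small}}w_{\nu i}\xi_i\Big|>\eta K_\nu\text{ for some }\nu\Big\},\\
A'&=\{\kappa(w_{\nu i},1+|e_i|)>\eta K_\nu\text{ for some $\nu$ and some $i$ large for $\nu$}\}.
\end{align*}

\pf{Proof.} Let $W_{\nu1}$ be the maximum appearing in $A$. Let $\pi(u)$ be the point of $[-M^2,M^2]$ nearest to $u$, put $X_{\nu i}=\kappa(w_{\nu i},1+|e_i|)$, and define
\[
W_{\nu2}=\max_{n\in I_\nu}\sup_\beta\Big|\sum_{i\le n,\ i\text{ small}}w_{\nu i}\Psi_i(\pi(x_i'\beta))\Big|,\qquad
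W_{\nu3}=\sum_{i\text{ large}}(X_{\nu i}+\E X_{\nu i}).
\]

\emph{Step 1: a deterministic bound.} We show that there are $\eta_0>0$ and $M_0$ such that, for any $M\ge M_0$, the inequalities
\begin{equation}\label{good}
W_{\nu1},\,W_{\nu2},\,W_{\nu3}\le\eta_0K_\nu\qquad\text{for all }\nu
\end{equation}
imply $Q_N(\hat\beta_n-\beta_0)\le CK$ for all $n\in[N,N']$.

Write $\rho(e_i+u)-\rho(e_i)=\Phi(u)+Z_i(u)$, where $\Phi(u)=\int_0^uG(t)\,dt$ is the mean. Since $|G|\asymp\gamma$, we have $\Phi\asymp\phi$ and
\begin{equation}\label{drift}
\Phi(a+u)-\Phi(u)\ge c\phi(a)-C\kappa(a,u).
\end{equation}
Indeed, if $|a|\le|u|$, both $|\Phi(a+u)-\Phi(u)|$ and $\phi(a)$ are at most $C|a|\gamma(u)$. If $|u|\le|a|$, both $|\Phi(a+u)-\Phi(a)|$ and $\Phi(u)$ are at most $C|u|\gamma(a)$.

Fix $n$. Its vectors $v_1,\ldots,v_p$ form a basis by (c). Let $\mathcal B=\{\sum a_lv_l:\max|a_l|\le1\}$, so that $Q_N\le CK$ on $\mathcal B$. Let $1=\varepsilon_1\ge\cdots\ge\varepsilon_p>\varepsilon_{p+1}=0$ be constants to be chosen. For a boundary point $\sum a_lv_l$ of $\mathcal B$, let $k$ be the largest index with $|a_k|\ge\varepsilon_k$. Split the point as $\alpha+b$, where
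\[
\alpha=\sum_{l\le k}a_lv_l,\qquad b=\sum_{l>k}a_lv_l\in\mathcal B .
\]
By (b),
\begin{equation}\label{inter}
\kappa_n(v_l,b)\le C\varepsilon_{k+1}^\theta K_k,\qquad l\le k.
\end{equation}
Together with (c) and (\ref{drift}), this gives
\begin{equation}\label{mean}
\sum_{i\le n}\{\Phi(x_i'(\alpha+b))-\Phi(x_i'b)\}\ge(c\varepsilon_k^{2^p}-C\varepsilon_{k+1}^\theta)K_k .
\end{equation}

To bound the change in $\sum_{i\le n}Z_i(x_i'\beta)$, move from $b$ to $\alpha+b$ along the $k$ segments $a_1v_1,\ldots,a_kv_k$. Every point of this path has the form $\tilde\alpha+b$ with $Q_n(\tilde\alpha)\le p^2K_k$. Consider the segment belonging to a node $\nu$, and write $w_i=w_{\nu i}$.

For $|u|\le|w|$ and $|w|\ge1$, condition (\ref{growth}) gives
\begin{align*}
|\rho(y+z+u)-\rho(y+z)-\rho(y+u)+\rho(y)|
&\le C_0\min\{|w|\gamma(1+|z|),\,|z|\gamma(w)\}\\
&\le C_0\kappa(w,1+|z|).
\end{align*}
Take $z=e_i-e$ and integrate over $e$. This shows that $Z_i$ changes along the segment by at most $C_0(X_{\nu i}+\E X_{\nu i})$ when $i$ is large. So the large indices contribute at most $C_0W_{\nu3}$.

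For the small indices, the derivative in the direction $v_\nu$ is $\sum w_i\{\xi_i+\Psi_i(u_i)\}$, where $u_i=x_i'(\tilde\alpha+b)$. By (\ref{growth}), its absolute value is at most
\[
W_{\nu1}+W_{\nu2}+2C_0\sum_{i\le n,\ i\text{ small}}|w_i|\gamma(u_i)\one(|u_i|>M^2).
\]
If $|u_i|>M^2$, the larger of $|x_i'\tilde\alpha|$ and $|x_i'b|$ is at least $|u_i|/2>M^2/2\ge|w_i|$. Hence
\[
|w_i|\gamma(u_i)\le4M^{-1}\phi(x_i'\tilde\alpha)+2\kappa(w_i,x_i'b).
\]
Sum over $i$ and over the segments. By (\ref{good}), (\ref{inter}) and (\ref{mean}),
\[
D_n(\alpha+b)-D_n(b)\ge\{c\varepsilon_k^{2^p}-C(\varepsilon_{k+1}^\theta+\eta_0+M^{-1})\}K_k ,
\]
where $c,C$ do not depend on the $\varepsilon_l$, $\eta_0$ or $M$. Choose $\varepsilon_2,\ldots,\varepsilon_p$ in turn, and then $\eta_0$ and $M_0$, so that the right side is positive for every $k$ and all $M\ge M_0$. Then no boundary point minimizes $D_n$ over $\mathcal B$. Since $D_n$ is convex, all its global minimizers lie in $\mathcal B$.

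\emph{Step 2: the probability of} (\ref{good}). For large $i$, (\ref{smom}) gives
\[
\E X_{\nu i}\le C\phi(w_{\nu i})^{1/s}\le CM^{1/s-1}\phi(w_{\nu i}).
\]
Fix $M\ge M_0$ so large that $\sum_{i\text{ large}}\E X_{\nu i}\le\eta_0K_\nu/4$, and put $\eta=(s-1)\eta_0/2$.

Outside $A$ we have $W_{\nu1}\le\eta_0K_\nu$. Lemma 2 with $h(e,u)=\psi(e+\pi(u))-\psi(e)$, together with (\ref{energy}), gives $P(W_{\nu2}>\eta_0K_\nu)\le C/K_\nu$. Finally, put $\bar X_i=\min\{X_{\nu i},\eta K_\nu\}$ for large $i$. By (\ref{smom}), $\sum\E\bar X_i^2\le CK_\nu^{3-s}$. Outside $A'$, the inequality $W_{\nu3}>\eta_0K_\nu$ forces $\sum(\bar X_i-\E\bar X_i)>\eta_0K_\nu/2$. By Lemma 1, this has probability at most $(CK_\nu^{1-s})^{1/(s-1)}\le C/K_\nu$. Summing over $\nu$ completes the proof. \eop

\head{Lemma 5.} Let $p=1$, $0\le x_i\le1$ and $S_n\to\infty$, and put $F_n(a)=\sum_{i\le n}x_i\psi(e_i+ax_i)$. If $\hat\beta_n\to\beta_0$ a.s., then for each $|a|\le1$,
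\[
\limsup_n|F_n(a)|/S_n\le C|a|\quad\text{a.s.}
\]
In particular, $\sum_{i\le n}x_i\xi_i=o(S_n)$ a.s.

\pf{Proof.} We have $F_n(a)-F_n(0)=\sum x_iG(ax_i)+\sum x_i\Psi_i(ax_i)$. The first sum is at most $C|a|S_n$ in absolute value. The second is $o(S_n)$ a.s.\ by Kolmogorov's criterion, since the $\Psi_i(ax_i)$ are bounded and $\sum x_i^2/S_i^2<\infty$. For each $\varepsilon>0$, consistency and convexity give $F_n(-\varepsilon)\le0\le F_n(\varepsilon)$ eventually. Hence $F_n(0)=o(S_n)$ a.s., and the assertion follows. \eop
\medskip

Next consider a design in $\R^2$ made of consecutive blocks. Block $j$ consists of $b_j\ge1$ \emph{lever} rows $(0,s_jh_j)$, followed by $m_j$ \emph{bulk} rows $(t_j,s_ju_j)$. Here $0<t_j\le1\le u_j$ and $s_j,h_j>0$. Put $L_j=\sum_{l\le j}m_lt_l^2$.

\head{Lemma 6.} There are $c_*,y_*>0$, depending only on $\rho$ and the law of $e$, with the following property. Suppose that $y_j\ge\max\{4h_j,y_*\}$ and
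\begin{itemize}
\item[(B1)] $L_j\to\infty$, $L_j=O(m_jt_j\gamma(u_j))$, and $\sum_j\exp(-cm_j)<\infty$ for every $c>0$;
\item[(B2)] $\sum z_i(1+\gamma(z_i))\le c_*h_j\gamma(y_j)$ for each $j$, where $z_i=x_{i2}/s_j$ and the sum is over all rows of the first $j$ blocks except one lever row of block $j$;
\item[(B3)] $\sum_jb_jP(e\le-y_j)=\infty$.
\end{itemize}
Then strong consistency fails for this design or for the scalar design $\{x_{i1}\}$.

\pf{Proof.} Suppose that it holds for the scalar design. Let $n$ denote the last row of block $j$, and let $(\beta_1,\beta_2)$ minimize $D_n$ for the planar design.

The variables $\psi(e_i+u_j)-\xi_i$ lie in $[0,C_0\gamma(u_j)]$ and have mean at least $c\gamma(u_j)$. By Hoeffding's inequality and (B1), there is $c_1>0$ such that, a.s.\ for large $j$,
\[
t_j\sum_{\text{bulk rows of block }j}\{\psi(e_i+u_j)-\xi_i\}\ge c_1L_j .
\]
By Lemma 5 we can fix $\varepsilon\in(0,1)$ such that $F_n(-\varepsilon)>-c_1L_j$ a.s.\ for large $j$. If $\beta_2\ge2/s_j$, the monotonicity of $\psi$ then gives
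\[
\sum_{i\le n}x_{i1}\psi(e_i-\varepsilon x_{i1}+\beta_2x_{i2})\ge F_n(-\varepsilon)+c_1L_j>0 .
\]
The left side is a subgradient of $D_n(\cdot,\beta_2)$ at $-\varepsilon$. Thus, a.s.\ for large $j$,
\begin{equation}\label{push}
\beta_2\ge2/s_j\ \Longrightarrow\ \beta_1\le-\varepsilon .
\end{equation}

Choose $y_*$ so that $P(e\le-y)\le1/2$ and $\psi(-y/2)\le-c\gamma(y)$ for $y\ge y_*$. Call a lever row of block $j$ an outlier if $e_i\le-y_j$, and condition on the set of all outliers. By (B3), a.s.\ infinitely many blocks contain one. The conditional mean of each $\xi_i^+$ is at most $2\E\xi^+$.

For a block $j$ containing an outlier, and $|a|\le1$, consider
\begin{equation}\label{sub}
\sum_{i\le n}z_i\psi(e_i+ax_{i1}+2z_i).
\end{equation}
The first outlier of the block contributes at most $h_j\psi(-y_j/2)\le-ch_j\gamma(y_j)$. The other rows contribute at most $\sum z_i\{\xi_i^++C_0(1+2\gamma(z_i))\}$. By (B2), this nonnegative sum has conditional mean at most $Cc_*h_j\gamma(y_j)$. Take $c_*$ small. By Markov's inequality, with conditional probability at least $1/2$, (\ref{sub}) is negative for all $|a|\le1$. By Fatou's lemma, with probability at least $1/2$ this happens for infinitely many $j$.

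Now (\ref{sub}), multiplied by $s_j$, is a subgradient of $D_n(a,\cdot)$ at $2/s_j$. For these $j$, therefore, $|\beta_1|\le1$ implies $\beta_2\ge2/s_j$. By (\ref{push}), $|\beta_1|\ge\varepsilon$ infinitely often, with probability at least $1/2$. \eop
\medskip

Two observations are used in both necessity proofs. First, it is enough to give counterexamples in dimension one or two. To pass to dimension $p$, pad each row with zeros and insert the remaining coordinate vectors after it. The minimization then splits, and the conditions $d_n=O(n^{-\delta})$ and $S_n^{-1}\to0$ are preserved. Second, replacing $\rho(u)$ by $\rho(-u)$ and $e$ by $-e$ shows that Lemma 6 applies to either tail of $e$.

\pf{Proof of Theorem 1.} Put
\[
r_0=\frac2{1+\delta},\qquad \sigma=1-\frac{q(1+\delta)}2 .
\]
If $\sigma\le0$, then $r=r_0$. If $\sigma>0$, then $r>r_0$ and
\begin{equation}\label{expo}
\frac{q(1+\delta)}{2r}=\frac{1+\delta}2-\sigma=\delta+\frac{(q-1)(1+\delta)}2 .
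\end{equation}

\emph{Sufficiency.} Each of (\ref{mom}) and (\ref{crit}) implies $\E|\xi|^{r_0}<\infty$. We use case (I). Put $\zeta=\gamma(1+|e|)\asymp1+|\xi|$. Since $\kappa(w,1+|e|)\le|w|\zeta$, condition (\ref{smom}) holds with $s=\min\{q,r_0\}$.

Fix $\varepsilon\in(0,1)$. For large $N=2^k$, apply Lemmas 3 and 4 with
\[
N'=2N,\qquad K=\varepsilon N^\delta,\qquad \tau=N^{-(1+\delta)/2}.
\]
Here $\chi(H)=\min\{H,\tau^{q-2}H^{q-1}\}$ and $\chi(K)=K$. So (\ref{cost}) gives
\begin{equation}\label{two}
\sum_\nu K_\nu^{-1}\le CN^{-\delta},\qquad \sum_\nu K_\nu^{1-q}\le CN^{\sigma}.
\end{equation}
In (\ref{two}) and in the estimates of $P(A)$ and $P(A')$, constants may depend on $\varepsilon$ and on the design. We show that both probabilities are summable over $N=2^k$.

For $A$, truncate the $\xi_i$ at $1/\tau$. Since $\E\xi=0$, we have $|\E\xi\one(|\xi|\le1/\tau)|=o(N^{(\delta-1)/2})$. By (\ref{energy}), $\sum_{i\text{ small}}|w_{\nu i}|\le M\sqrt{2NK_\nu}$. So the means of the truncated partial sums are $o(\sqrt{N^\delta K_\nu})=o(K_\nu)$, uniformly in $\nu$. Kolmogorov's inequality and (\ref{two}) give, for large $N$,
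\[
P(A)\le2NP(|\xi|>N^{1/r_0})+CN^{-\delta}\E\xi^2\one(|\xi|\le N^{1/r_0}).
\]
Since $2-\delta r_0=r_0$, the sum of these bounds over $N=2^k$ is at most $C(1+\E|\xi|^{r_0})$.

For $A'$, let $J_N(z)$ be the number of $i\le2N$ such that $|w_{\nu i}|\ge\max\{M,K_\nu/z\}$ for some $\nu$. Then $P(A')\le\E J_N(\zeta/\eta)$. As $|w|^q\le\phi(w)$ for $|w|\ge1$, a node $\nu$ accounts for at most $z^qK_\nu^{1-q}$ such indices. By (\ref{lev}), it accounts for none unless $(K_\nu/z)^q\le CK_\nu N^{-\delta}$, that is, unless $K_\nu\le C(z^qN^{-\delta})^{1/(q-1)}$. Hence
\[
J_N(z)\le C\min\big\{N,\ z^qN^\sigma,\ (z^qN^{-\delta})^{1/(q-1)}\big\}.
\]
The second bound uses the second part of (\ref{two}). The third uses the first part and $K_\nu^{1-q}=K_\nu^{2-q}K_\nu^{-1}$.

If $\sigma<0$, the first bound increases with $N$ and the second decreases. They meet at the value $z^{r_0}$. If $\sigma>0$, the second increases and the third decreases. By (\ref{expo}), they meet when $N^{(1+\delta)/2}=z^r$, at the value $z^r$. In both cases, summing two geometric series gives $\sum_{N=2^k}J_N(z)\le Cz^r$. So $P(A')$ is summable by (\ref{mom}).

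If $\sigma=0$, note that $K_\nu/|w_{\nu i}|\ge K_\nu^{1-1/q}\ge cN^{\delta(1-1/q)}$ for every large $i$. Therefore
\[
P(A')\le\sum_\nu\sum_{i\text{ large}}P\Big(\zeta>\frac{\eta K_\nu}{|w_{\nu i}|}\Big)
\le C\sup_{y\ge cN^{\delta(1-1/q)}}\{y^qP(\zeta>y)\}\sum_\nu K_\nu^{1-q}.
\]
This is summable by (\ref{two}) and (\ref{crit}).

By Lemma 4, the Borel--Cantelli lemma and (\ref{lev}), a.s.\ for all large $N=2^k$ and all $n\in[N,2N]$,
\[
\max_{i\le N}\phi(x_i'(\hat\beta_n-\beta_0))\le Cd_N\varepsilon N^\delta\le C\varepsilon .
\]
This last constant does not depend on $\varepsilon$. Since finitely many of the $x_i$ span $\R^p$, it follows that $\hat\beta_n\to\beta_0$ a.s.

\emph{Necessity.} Assume strong consistency for all designs with $d_n=O(n^{-\delta})$. The scalar design $x_i=i^{(\delta-1)/2}$ is one of them. By Lemma 5, $\xi_n=o(n^{1/r_0})$ a.s., and so $\E|\xi|^{r_0}<\infty$. This settles the case $\sigma<0$.

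For $\sigma\ge0$ we build a planar design in stages. At stage $k\ge1$ put $N=2^k$ and $t=N^{(\delta-1)/2}$, and choose any real $B=B_k\in[t^{-1},t^{-2}]$. The stage consists of $\lceil B\rceil$ blocks, whose common parameters are $t$ and
\[
m=\lceil N/B\rceil,\quad b=\lceil N^\delta\rceil,\quad u=(Bt)^{1/(q-1)},\quad h=u(m/b)^{1/q},\quad y=(C_3\Theta)^{1/(q-1)}.
\]
Here $\Theta=bh^{q-1}$, and $C_3$ is a large constant. Number the blocks of all stages consecutively, and take $s_j=2^j/h_j$. We have $m\ge b$ and $h\ge u\ge1$, so $y\ge\max\{4h,y_*\}$ if $C_3$ is large. Also
\begin{equation}\label{theta}
\Theta^q=bm^{q-1}(Bt)^q\asymp BN^{\delta-\sigma},\qquad \Theta^q\ge b(Nt)^{q-1}.
\end{equation}

Stage $k$ has $\asymp N$ rows and adds $\asymp N^\delta$ to $\sum x_{i1}^2$. Moreover $mt\gamma(u)\asymp N^\delta$ and $m\ge N^\delta$. So (B1) holds, and the scalar design $\{x_{i1}\}$ has $d_n=O(n^{-\delta})$.

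To bound the leverage of the planar design, let $\Gamma_n$ be the sum of $x_{i2}^2$ over the lever rows $i\le n$. The lever rows come first in each block, and $mu^2\le bh^2$. So the corresponding sum over the bulk rows is at most $\Gamma_n$. The inequality $(a+a')^2\ge a^2/3-a'^2/2$ then gives
\[
S_n\ge\operatorname{diag}\Big(\frac13\sum_{i\le n}x_{i1}^2,\ \frac12\Gamma_n\Big).
\]
If $n$ lies in block $j$ and stage $k\ge2$, then $\Gamma_n\ge c4^jN^\delta$, while $x_{i1}\le1$ and $x_{i2}\le2^j$ for $i\le n$. Hence $d_n=O(n^{-\delta})$.

For (B2), let $l\le j$, and let $N,t,\Theta$ be the values at the stage of block $j$. Then $b_l\le b_j\le\Theta$ and $m_l\le2Nt$. By (\ref{theta}),
\[
m_lu_l/h_l=b_l^{1/q}m_l^{1-1/q}\le2\Theta .
\]
In block $l$ we have $z_i=2^{l-j}h_j$ on the lever rows and $z_i=2^{l-j}h_ju_l/h_l$ on the bulk rows. Since $z\gamma(z)\le z^q$, this block contributes at most
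\[
2^{l-j}\{h_j(b_l+m_lu_l/h_l)+2h_j^qb_l\}\le5\cdot2^{l-j}h_j\Theta
\]
to the sum in (B2). As $\gamma(y_j)=C_3\Theta$, (B2) holds if $C_3\ge10/c_*$.

By Lemma 6, (B3) must fail for both tails. Thus, for every choice of $\{B_k\}$,
\begin{equation}\label{nec}
\sum_kB_k2^{k\delta}P(\gamma(e)\ge C_3\Theta_k)<\infty,
\end{equation}
where $\Theta_k$ is the value of $\Theta$ at stage $k$.

If $\sigma>0$, take $B=t^{-1}$. By (\ref{theta}) and (\ref{expo}), $\Theta_k^r\asymp2^{k(1+\delta)/2}=B_k2^{k\delta}$. So (\ref{nec}) gives $\E\gamma(e)^r<\infty$, which is (\ref{mom}).

If $\sigma=0$, then $x=B_k2^{k\delta}$ may be chosen anywhere in $[2^{k/q},2^k]$, and $\Theta_k^q\asymp x$. Put $X=c\gamma(e)^q$ with $c$ small. Then (\ref{nec}) shows that the numbers
\[
P_k=\sup\{xP(X>x):2^{k/q}\le x\le2^k\}
\]
are summable. A given $x$ lies in the $k$th interval whenever $\log_2x\le k\le q\log_2x$. For large $x$, the sum of $1/k$ over this range is bounded away from zero. Hence, for large $l$,
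\[
\sup_{x\ge2^l}xP(X>x)\le C\sum_{k\ge l}P_k/k .
\]
The right side is summable in $l$, and (\ref{crit}) follows. \eop

\pf{Proof of Theorem 2.} (ii)$\Rightarrow$(iii). We use case (II), so that (\ref{cost}) reads $\sum K_\nu^{-1}\le C/K$. The tail condition gives $P(g(1+|e|)>y)\le Cy^{-2}$ for all $y>0$. So (\ref{smom}) holds with $s=3/2$, and
\[
P(A')\le C\sum_\nu K_\nu^{-2}\sum_i\phi(w_{\nu i})\le C/K .
\]
Kolmogorov's inequality and (\ref{energy}) give $P(A)\le C\sum K_\nu^{-1}\le C/K$. Letting $N'\to\infty$ in Lemma 4, we obtain
\[
P\Big(\sup_{n\ge N}Q_N(\hat\beta_n-\beta_0)>CK\Big)\le C/K\qquad\text{for all }K>0.
\]
Take $CK=\phi(t)$ and use (\ref{lev}) and (\ref{scale}).

(iii)$\Rightarrow$(i). Since $\|b\|\le\|S_N^{-1/2}\|\,\|S_N^{1/2}b\|$, (iii) shows that $\sup_{n\ge N}\|\hat\beta_n-\beta_0\|\to0$ in probability as $N\to\infty$. This is equivalent to almost sure convergence.

(i)$\Rightarrow$(ii). Suppose first that $\E\xi^2=\infty$. By the converse of the central limit theorem, $m^{-1/2}\sum_{i\le m}\xi_i$ is not bounded in probability (see Ledoux and Talagrand, 1991, Section 10.1). So there are $c>0$ and integers $m_k$ such that
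\[
P\Big(\Big|\sum_{i\le m_k}\xi_i\Big|>k\sqrt{m_k}\Big)\ge c\qquad\text{for all }k.
\]
Take the scalar design whose $k$th block consists of $m_k$ rows equal to $m_k^{-1/2}$. At the end of that block $S_n=k$. By Lemma 5, the sum of $x_i\xi_i$ over the block is $o(k)$ a.s. These sums are independent, so this contradicts the Borel--Cantelli lemma.

Suppose next that $tP(\rho(e)>t)$ is unbounded. Then $y\gamma(y)P(|e|\ge y)$ is unbounded, and we may assume that this is due to the left tail. For each $k\ge1$ choose $y\ge y_*$ such that
\[
h=y/4\quad\text{and}\quad m=\lfloor c_*h\gamma(y)/3\rfloor\quad\text{satisfy}\quad mP(e\le-y)\ge k^2 .
\]
In particular $m\ge k^2$. Let stage $k$ consist of $\lceil m/k^2\rceil$ blocks with these values of $y,h,m$, and with $b=u=1$ and $t=k/m$.

Each stage adds between 1 and 2 to $L_j$, and $mt=k$. So (B1) holds. Each stage adds at least 1 to the series in (B3). The bulk rows of block $j$ contribute $2m_j$ to the sum in (B2). Choose $s_j\ge1/h_j$ successively, so large that the earlier blocks contribute at most 1. Then (B2) holds.

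For every $\beta\ne0$ we have $\beta'S_n\beta\uparrow\infty$. This is due to the lever rows if $\beta_2\ne0$, and to the bulk rows if $\beta_2=0$. By compactness of the unit circle, $S_n^{-1}\to0$. The scalar design $\{x_{i1}\}$ has the same property. Lemma 6 now contradicts (i). \eop

\end{document}
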